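# Competitive choice of weights in the two phase method for multi-objective integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two phase method usually finds nonsupported efficient solutions by ranking solutions by weighted sums, with facet normals as weights. We ask how close a method can come to the smallest number OPT of ranking steps that any choice of weights needs on the given instance. The number $p$ of objectives is fixed, objective values lie in $\{0,\dots,M\}$, the problem is accessed only through rankings, and all efficient solutions must be found.

Facet normals can need exponentially many steps on three-objective assignment problems with $\mathrm{OPT}\le 4$. For $p=2$ we give a deterministic method with $O(\mathrm{OPT}\log M)$ steps, and the factor $\log M$ is best possible. For $p=3$ we give a randomized exact method with $O(\mathrm{OPT}\log^3M)$ expected steps. For $p\ge5$ every method loses a factor $\Omega(M^{1/4}/\log^2M)$ on some instance.

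**Keywords:** Multi-objective combinatorial optimization; Two phase method; Ranking; Competitive analysis

## 1. Introduction

The two phase method of Ulungu and Teghem [1] solves a multi-objective problem with algorithms for its single objective version. Phase 1 minimizes weighted sums of the objectives. In several successful implementations [2,3], Phase 2 lists solutions by increasing weighted sum, using a ranking algorithm such as that of Murty [4].

Przybylski, Gandibleux and Ehrgott [5] extended this scheme to more than two objectives. They describe the search area by a set $D(U)$ of corner points, attach each corner to the nearest facet hyperplane found in Phase 1, and rank the band between the two. They point out that with three objectives this pairing is no longer canonical and that explorations overlap. This raises a question: which bands should be ranked, and can a method that does not know the instance do nearly as well as the best choice?

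Later work bounds the size of $D(U)$ [6,7], which does not bound the number of ranked solutions. For two objectives, Steiner and Radzik [3] skip zones covered by earlier rankings. The closest work is that of Mota, Paquete and Vanderpooten [8], also for two objectives. They rank groups of adjacent zones together, compute the best grouping a posteriori, and compare heuristics with it experimentally. We know of no proven guarantee relative to the best choice of bands, even for two objectives.

Instance-by-instance guarantees are known for aggregating a fixed family of sorted lists [9], for approximating convex bi-objective Pareto curves [10], and for classifying given planar points with a separation oracle [11]. In Phase 2, both the set to be covered and the cost of each band are unknown.

We consider
$$\min\{z(x)=(z_1(x),\dots,z_p(x)):x\in X\},\tag{MOIP}$$
where $X$ is finite and nonempty and $Y=z(X)$ lies in the grid $G=\{0,\dots,M\}^p$, with $M\ge2$. The number $p\ge2$ is fixed, and implied constants may depend on it. We write $y\leqq y'$ for the componentwise order, and $y$ *dominates* $y'$ if moreover $y\ne y'$. The nondominated set is $Y_N$. The goal is the maximal complete set $X_{E_M}=\{x:z(x)\in Y_N\}$. The unit vectors are $e^i$, and $\mathbf 1$ is their sum.

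**Definition 1.** A *weight* is a nonzero vector $\lambda\geqq0$. The *ranking* with weight $\lambda$ lists $X$ by nondecreasing $\lambda^Tz(x)$, with ties broken by an arbitrary fixed rule. A *step* returns the next solution and its objective vector, or reports that none is left.

A *ranking method* knows $p$ and $M$ and learns about the instance only through steps of rankings, which it may start, interrupt and resume freely. It may be randomized, but it must always return $X_{E_M}$.

A weighted sum problem takes one step, so the model includes the weighted sums of Phase 1.

**Definition 2.** A *band* is a set $B=\{v\in G:\lambda^Tv<\alpha\}$, where $\lambda$ is a weight. Its *cost* is
$$c(B)=1+|\{x\in X:z(x)\in B\}|.$$
Let $R$ be the set of points of $G$ not dominated by any point of $Y$. We denote by OPT the minimum total cost of a family of bands covering $R$. A method has *ratio* $\rho$ if its expected number of steps is at most $\rho\cdot\mathrm{OPT}$ on every instance with $Y\subset G$.

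We shall see that OPT is exactly the least number of steps in which the instance can be solved. Table 1 summarizes the results.

**Table 1.** Bounds for ranking methods. The lower bounds also hold for randomized methods.

| Objectives | Steps achieved | Lower bound on the ratio |
|---|---|---|
| $p=2$ | $O(\mathrm{OPT}\log M)$, deterministic | $\Omega(\log M)$ |
| $p=3$ | $O(\mathrm{OPT}\log^3M)$, expected | $\Omega(\log M)$ |
| $p=4$ | $O(\mathrm{OPT}^2\log^2M)$, expected | $\Omega(\log M)$ |
| $p\ge5$ | $O(\mathrm{OPT}^{\lfloor p/2\rfloor}\log^2M)$, expected | $\Omega(M^{1/4}/\log^2M)$ |

Section 2 justifies the definition of OPT and shows that facet normals do not suffice. Section 3 treats two objectives. Section 4 shows how to find one cheap band, and Section 5 uses this to explore the search area for $p\ge3$. The lower bounds are proved in Section 6.

## 2. The bands: from facet normals to arbitrary weights

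If the last solution listed by a ranking with weight $\lambda$ has value $\alpha$, we say that the ranking has *explored* the band $\{v\in G:\lambda^Tv<\alpha\}$. An exhausted ranking has explored $G$. The set of explored points is closed downwards, and every solution whose point is explored has been listed. A point of $G$ is *open* if it is neither explored nor dominated by a listed solution.

**Proposition 1.** *If no point is open, all efficient solutions have been listed. Every ranking method explores all of $R$ and takes at least* OPT *steps. For each instance, some ranking method takes exactly* OPT *steps on it.*

**Proof.** A nondominated point that is not open is explored. This gives the first claim.

Suppose that a method stops with $v\in R$ unexplored. Add a solution with objective vector $v$, placed last among ties in every ranking. The method receives the same answers and misses this efficient solution, a contradiction. A band explored in $K$ steps has cost at most $K$, so at least OPT steps are taken.

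Finally, a band $B$ is explored after $c(B)$ steps with its weight. Consider the method that explores an optimal cover of the given instance and then lists all of $X$ if a point is still open. It is correct on all instances, and on the given one it stops after OPT steps. □

Geometrically, the slimmest bands are parallel to facets. They need not contain few solutions.

**Proposition 2.** *For every $n\ge5$ there is an $n\times n$ assignment problem with three objectives, coefficients in $\{0,\dots,13\}$ and $\mathrm{OPT}\le4$, on which every ranking method whose weights are facet normals of $\operatorname{conv}Y+\mathbb R^3_{\geqq}$ takes more than $2^{n-4}$ steps.*

**Proof.** Give cost $(0,0,0)$ to the entries $(i,i)$ and $(i,n)$ with $i<n$, and to the entries $(i,j)$ with $3\le i<j\le n$. In the last row put
$$c_{n1}=(3,0,0),\quad c_{n2}=(0,3,0),\quad c_{nn}=(0,0,3),\quad c_{n3}=(0,0,4).$$
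All other entries cost $(13,0,0)$.

A permutation $\pi$ that avoids these last entries has $\pi(i)\ge i$ for $i<n$, so only its cycle through $n$ can be nontrivial. There is one such permutation for each of the values $\pi(n)=1,2,n$. There are $2^{n-4}$ with $\pi(n)=3$, one for each subset of $\{4,\dots,n-1\}$. Hence $Y_N=\{3e^1,3e^2,3e^3\}$ and $R=\{0,1,2\}^3\cup Y_N$. The band $y_1+y_2+4y_3<13$ contains $R$ and has cost 4.

The facet normals are $\mathbf 1,e^1,e^2,e^3$, and some band must contain $(2,2,2)$. With one of the first three normals it also contains $(0,0,4)$. With $e^3$ it contains the points of all $(n-1)!$ permutations with $\pi(n)=1$. □

**Example 1.** Delete the second objective and give the entry $(n,2)$ cost $(13,0)$. Then $Y_N=\{(3,0),(0,3)\}$ and the band $y_1+2y_2<7$ covers $R$ at cost 3. The usual weight $(1,1)$ needs more than $2^{n-4}$ steps. There is only one search triangle, so grouping as in [8] does not help.

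## 3. Exploration with two objectives

We use weights $(s,1)$ and sweep $R$ from left to right. A *trial* with slope $s$ and depth $b$ takes the first $b$ steps of the ranking with weight $(s,1)$. If no point is open afterwards, the whole algorithm stops. Otherwise the *pivot* $v$ of the trial is the lexicographically smallest open point.

Pivots never decrease lexicographically, and they belong to $R$. Indeed, a point of $Y_N$ dominating $v$ would precede $v$ and so would not be open. It would then have been listed, and $v$ would not be open.

A trial is *left* if at least $b/2$ of its solutions have $z_1(x)\le v_1$, and *right* if at least $b/2$ have $z_1(x)\ge v_1$. Every trial is of at least one type. Each point $y$ that it lists satisfies $sy_1+y_2\le sv_1+v_2$ and does not dominate $v$. So the trial with $s=M+1$ is left and the trial with $s=0$ is right.

The procedure `bisect`$(b)$ halves the interval $[0,M+1]$ repeatedly, keeping a right trial of depth $b$ at the lower end and a left trial at the upper end. After $O(\log M)$ trials the interval is shorter than $1/M^2$. Let $v^R$ and $v^L$ be the pivots of the final right and left trials. A solution of the final left trial is *inner* if $v^R_1<z_1(x)\le v^L_1$.

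**Lemma 1.**

(i) *A band containing $v^R$ and $v^L$ contains the points of all inner solutions.*

(ii) *If fewer than $b/4$ solutions are inner, every band containing $v^R$ has cost greater than $b/4$.*

**Proof.** Call $s$ critical if two distinct grid points have the same value for the weight $(s,1)$. Critical slopes are fractions with denominator at most $M$, so the final interval contains at most one. Let $s_0$ be this slope, or any point of the interval if there is none, and put $\lambda^0=(s_0,1)$.

A weak inequality between the values of two grid points at an end of the interval remains true at $s_0$. Hence both final trials end at a solution with the $b$th smallest value $\alpha_0$ of $\lambda^{0T}z$. For every point $y$ listed in either trial,
$$\lambda^{0T}y\le\alpha_0\le\min\{\lambda^{0T}v^R,\lambda^{0T}v^L\}.\tag{1}$$

(i) Let $y$ be the point of an inner solution, and let $w$ be the point of the segment $[v^R,v^L]$ with $w_1=y_1$. By (1), $y\leqq w$. A halfspace defining the band contains $w$, and therefore $y$.

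(ii) More than $b/4$ solutions of the left trial have $y_1\le v^R_1$, and at least $b/2$ solutions of the right trial have $y_1\ge v^R_1$. For any weight $\lambda$,
$$\lambda^T(y-v^R)=\lambda_2\,\lambda^{0T}(y-v^R)+(\lambda_1-s_0\lambda_2)(y_1-v^R_1).$$
By (1), this is nonpositive throughout one of the two groups. A band with weight $\lambda$ that contains $v^R$ contains that group. □

In both cases the work done can be charged to an optimal cover. This leads to Algorithm 1.

**Algorithm 1** procedure `exploreTwo`

```
loop                                   --| one stage
  b ← 1
  while bisect(b) yields fewer than b/4 inner solutions do
    b ← 2b
  end while
end loop                               --| exit as soon as no point is open
```

**Theorem 1.** *For $p=2$, Algorithm 1 finds $X_{E_M}$ in $O(\mathrm{OPT}\log M)$ steps.*

**Proof.** By Lemma 1(ii) every stage is finite. Each completed stage ends with a nonempty interval $(v^R_1,v^L_1]$. These intervals are disjoint because pivots never decrease. So there are finitely many stages, and their final sets of inner solutions are disjoint. A stage with final depth $b$ takes $O(b\log M)$ steps, and it remains to bound the sum of the final depths.

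Let $B_1,\dots,B_m$ be an optimal cover. Since $G$ is finite, the weights can be perturbed to be strictly positive without changing the bands. Thus $B_j=\{v\in G:v_2<g_j(v_1)\}$ with $g_j$ affine. Let $I_j$ be the set of $a\in[0,M]$ for which $j$ is the smallest index maximizing $g_j(a)$. The sets $I_j$ are intervals partitioning $[0,M]$, and every $v\in R$ with $v_1\in I_j$ belongs to $B_j$.

Consider first the completed stages whose pivots all lie over a single interval $I_j$. By Lemma 1(i), each has at least $b/4$ inner solutions in $B_j$. The final depths of all such stages therefore sum to at most $4\,\mathrm{OPT}$.

Now consider any other stage that has a pivot. One of its pivots lies over an interval $I_j$ with $c(B_j)>b/8$. This is trivial for $b=1$, and otherwise follows from Lemma 1(ii) at depth $b/2$. The stage either is the last one or has a pivot outside $I_j$. In both cases it is the first or the last stage with a pivot over $I_j$. Each $B_j$ is therefore charged at most twice, and these depths sum to at most $16\,\mathrm{OPT}$.

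Only the last stage can have no pivot, and its depth is then 1. □

## 4. The search for one band

For $p\ge3$ the weights are not linearly ordered. We replace bisection by the ellipsoid method and the majority vote by a centerpoint. We use two standard facts.

- **Centerpoints** [12, Section 1.4]. For a multiset of $N$ points in $\mathbb R^p$ there is a point $\bar y$ such that every closed halfspace containing $\bar y$ contains at least $N/(p+1)$ of them. For fixed $p$ it can be computed in polynomial time.
- **Central-cut ellipsoid method** [13, Section 3.2]. Let $C\subset[0,1]^p$ be an unknown closed convex set and let $0<\varepsilon<1/2$. The method proposes $O(\log(1/\varepsilon))$ points $\lambda$. If each is answered by a vector $g\ne0$ with $g^T\lambda'\ge g^T\lambda$ for all $\lambda'\in C$, it ends with an ellipsoid of volume at most $\varepsilon$ containing $C$.

Put $\Delta=p!M^p$ and $\varepsilon=\frac12(4pM\Delta)^{-p}$. Given a sequence $T$ of grid points and an integer $k\ge1$, the procedure `search`$(T,k)$ runs the ellipsoid method and treats each proposed $\lambda$ as follows.

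**Step 1.** If $\lambda_i\le0$ for some $i$, answer $g=e^i$ and skip the other steps.

**Step 2.** Take the first $(p+1)k$ steps of the ranking with weight $\lambda$. If the band explored by this ranking contains $T$, stop.

**Step 3.** Let $v$ be the first point of $T$ outside this band, and let $\bar y$ be a centerpoint of the $(p+1)k$ listed points. If $\bar y=v$, stop. Otherwise answer $g=\bar y-v$.

**Lemma 2.** *The procedure* `search`$(T,k)$ *takes $O(k\log M)$ steps. Every initial segment of $T$ that lies in a band of cost at most $k$ also lies in a single band explored by the procedure.*

**Proof.** The bound on the steps is immediate. Let $T'$ be an initial segment contained in a band $B$ with $c(B)\le k$. The system
$$\lambda\geqq\mathbf 1,\qquad\lambda^T(w-u)\ge1\quad(u\in B,\ w\in G\setminus B)$$
is feasible, as one sees by perturbing and scaling the weight of $B$. By Cramer's rule it has a solution $\bar\lambda$ with entries at most $\Delta$. Let
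$$C=\{(\bar\lambda+\delta)/(2\Delta):\delta\in[0,1/(2pM)]^p\}.$$
This cube lies in $(0,1)^p$ and has volume $2\varepsilon$. Every $\lambda'\in C$ satisfies $\lambda'^Tu<\lambda'^Tw$ for all $u\in B$ and $w\in G\setminus B$.

Suppose that no band explored by the procedure contains $T'$. Then $v\in T'\subset B$ whenever Step 3 is executed. Some listed point $y$ has $\lambda^Ty\ge\lambda^T\bar y$, and $v$ is outside the explored band, so $\lambda^T\bar y\le\lambda^Tv$.

On the other hand, let $\lambda'\in C$. All grid points of the halfspace $\{y:\lambda'^Ty\le\lambda'^Tv\}$ belong to $B$. The halfspace thus contains at most $k-1$ of the listed solutions, and it cannot contain $\bar y$. Hence
$$(\bar y-v)^T\lambda'>0\ge(\bar y-v)^T\lambda.$$
So the procedure never stops early and all its answers are valid for $C$. The final ellipsoid contains $C$ and has volume at most $\varepsilon$, a contradiction. □

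## 5. Exploration with three or more objectives

Applying Lemma 2 to the corners of $R$ one at a time can be wasteful, because one optimal band may contain many of them. We have to guess which points share a cheap band. As with the Mnets of Mustafa and Ray [14], we let a small family of subsets stand for all halfspaces. Put $d=\lfloor p/2\rfloor$. We use the following two facts.

- **Small subsets** [15]. For constant $h$, a finite set $P\subset\mathbb R^p$ has $O(|P|^d)$ nonempty subsets of size at most $h$ that are intersections of $P$ with an open halfspace. General position is not needed, since a small perturbation preserves these subsets.
- **Nets** [16]. There is an integer $\gamma\ge16$, depending only on $p$, with the following property. For any distribution on $G$, a sample of at least $\gamma/2$ independent points meets, with probability at least $3/4$, every closed halfspace of measure at least $1/2$.

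**Algorithm 2** procedure `thin`

```
Parameters: a distribution μ on G, a cost k, a number S = 2^J
for j = 1 to J do
  repeat J − j + 3 times
    E ← the set of points explored so far
    draw γ·2^j independent points from μ;  P ← those outside E
    for all T = P ∩ H with H an open halfspace and 1 ≤ |T| ≤ 3γ do
      search(T, k)
    end for
  end repeat
end for
```

**Lemma 3.** *Suppose that a sample from $\mu$ can be drawn in $O(k\log M)$ steps. Then* `thin`$(\mu,k,S)$ *takes $O(S^dk\log M)$ steps. For each band $B$ with $c(B)\le k$, with probability at least $3/4$ the part of $B$ still unexplored at the end has measure at most $1/S$.*

**Proof.** The number of samples and searches is $\sum_j(J-j+3)\,O(2^{jd})=O(S^d)$.

Consider a repetition with index $j$ that starts with $2^{-j}<\mu(B\setminus E)\le2^{1-j}$. The number $Z$ of samples in $B\setminus E$ is binomial with mean in $(\gamma,2\gamma]$. By Chebyshev's inequality, $\gamma/2\le Z\le3\gamma$ with probability at least $3/4$. Given such a $Z$, these samples are independent with the conditional distribution on $B\setminus E$. With probability at least $3/4$ they meet every closed halfspace of conditional measure at least $1/2$.

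If both events occur, the set $T=P\cap B$ is passed to `search`. By Lemma 2, a band containing $T$ is explored. The complementary closed halfspace misses $T$, so its conditional measure is less than $1/2$. Thus the repetition reduces the unexplored measure of $B$ to at most $2^{-j}$ with probability greater than $1/2$.

Initially this measure is at most 1. The probability that some index $j$ is the first at which it is not brought down to $2^{-j}$ is at most $\sum_{j=1}^J2^{-(J-j+3)}<1/4$. □

It remains to choose $\mu$. The set $R$ is unknown, and an open point may lie far outside it. We therefore attach to each open point a point of $R$ whose exploration is a measurable advance.

Let $w$ be open, and order the box $\{u\in G:u\leqq w\}$ lexicographically. Let $v(w)$ be its first unexplored point, and let $y(w)$ be its first point in $Y\cup\{w\}$. All points of the box up to and including $y(w)$ belong to $R$. As $w$ is open, $y(w)$ is unexplored, so $v(w)$ does not come after $y(w)$.

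The *level* $i(w)$ is the first index at which $v(w)$ and $y(w)$ differ, or $p$ if they are equal. Writing $v=v(w)$, define the lines
$$\ell(w,i)=\{(v_1,\dots,v_{i-1},t,w_{i+1},\dots,w_p):t=0,\dots,M\},$$
ordered by increasing $t$. The *key* of $w$ is the last point of $R$ on $\ell(w,i(w))$. The algorithm can compute the $p$ lines, but it knows neither the level nor the key.

**Lemma 4.** *The key of an open point $w$ exists, and the level of $w$ never decreases. Once the key is explored, either $w$ is no longer open or its level has increased.*

**Proof.** The point $y=y(w)$ is fixed and $v(w)$ moves lexicographically towards it, so the level never decreases. Let $i=i(w)$.

If $i=p$, the line contains $y\in R$. Exploring the key then explores $y$, and $w$ ceases to be open.

If $i<p$, the line contains $u=(y_1,\dots,y_{i-1},y_i-1,w_{i+1},\dots,w_p)$. This point lies in the box and precedes $y$, so $u\in R$. Exploring the key explores all points $\leqq u$. If $w$ is still open, the new $v(w)$ therefore agrees with $y$ in its first $i$ coordinates. □

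The algorithm works in rounds. At the start of a round we record the set $A$ of open points and the explored set. Lines and keys refer to this recorded state throughout the round.

A sample from the distribution $\mu_k$ is obtained as follows. Draw $(w,i)$ uniformly from $A\times\{1,\dots,p\}$ and call `search`$(\ell(w,i),k)$. Return the last point of the line that this call has explored and that no solution listed in this call dominates. If there is no such point, return the origin.

Within a round, the result depends only on $w$, $i$ and $k$, so the samples are independent and identically distributed. A point explored by the call belongs to $R$ exactly when no solution listed in the call dominates it. Moreover, $R$ meets each line in an initial segment. Lemma 2 therefore gives the following property.

> (K) If the key of $w$ lies in a band of cost at most $k$, the draw $(w,i(w))$ returns this key.

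Let $\hat S$ be the least power of two with $\hat S\ge8p|G|$, and let $N=\lceil2p\ln(2^pp|G|)\rceil$.

**Algorithm 3** procedure `explore`

```
for W = 1, 2, 4, ... do
  repeat N times                       --| one round
    record the open points and the explored set
    for S = 1, 2, 4, ..., min(W, Ŝ) do
      k ← W/S;  thin(μ_k, k, S)
    end for
    if no point is open then
      return the listed solutions not dominated by a listed solution
    end if
  end repeat
end for
```

**Theorem 2.** *Algorithm 3 returns $X_{E_M}$. Its expected number of steps is $O(\mathrm{OPT}\log^3M)$ for $p=3$, and $O(\mathrm{OPT}^{\lfloor p/2\rfloor}\log^2M)$ for each fixed $p\ge4$.*

**Proof.** Correctness follows from Proposition 1. Let $B_1,\dots,B_m$ be an optimal cover. It is minimal, so $m\le|G|$. Consider a round with $W\ge16p\,\mathrm{OPT}$, and partition $A$ into sets $A_j$ such that the keys of the points of $A_j$ lie in $B_j$.

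Let $S_j$ be the largest value of $S$ used in the round for which $k_j=W/S_j\ge c(B_j)$. Either $W/(2S_j)<c(B_j)$, or $S_j=W$, or $S_j=\hat S$. In every case
$$\frac1{S_j}\le\frac{2c(B_j)}W+\frac1{\hat S}.$$
By (K), each $w\in A_j$ whose key is unexplored contributes $1/(p|A|)$ to the $\mu_{k_j}$-measure of the unexplored part of $B_j$. By Lemma 3, the expected number of points whose keys are unexplored at the end of the round is at most
$$\sum_{j=1}^m\left(\frac{|A_j|}4+\frac{p|A|}{S_j}\right)\le|A|\left(\frac14+\frac{2p\,\mathrm{OPT}}W+\frac{pm}{\hat S}\right)\le\frac{|A|}2.$$

Let $\Phi$ be the sum of $p+1-i(w)$ over all open points, so that $|A|\le\Phi\le p|A|$ at the start of the round. By Lemma 4, the round decreases $\Phi$ by at least $|A|/2\ge\Phi/(2p)$ in expectation. After $N$ such rounds the expectation of $\Phi$ is at most $p|G|e^{-N/(2p)}\le2^{-p}$. So for each such $W$, whatever happened before, the algorithm fails to stop with probability at most $2^{-p}$.

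A round takes $\sum_SO(S^{d-1}W\log M)$ steps. There are $O(\log M)$ values of $S$, and $N=O(\log M)$. One value of $W$ thus takes $O(W\log^3M)$ steps if $d=1$, and $O(W^d\log^2M)$ steps if $d\ge2$.

Let $W_0$ be the least power of two with $W_0\ge16p\,\mathrm{OPT}$. The values up to $W_0$ contribute a geometric sum, and $2^tW_0$ is reached with probability at most $2^{-pt}$. Since $\sum_t2^{(d-p)t}$ converges, the bounds follow. □

On the instances of Proposition 2 we may take $M=13n$, and Algorithm 3 takes $O(\log^3n)$ expected steps.

Neither algorithm needs to store $G$. The unexplored points are the integer points of a polytope. The coordinates of the listed points divide $G$ into polynomially many boxes, each entirely dominated by them or entirely undominated. Lexicographic minima and uniform open points can therefore be obtained by bisection, using integer point counting in fixed dimension [17]. The work outside the rankings is thus polynomial in $\log M$ and in the number of steps.

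## 6. Lower bounds

Both lower bounds use the same construction. Call a grid point *high* if all its coordinates lie strictly between $M/2$ and $M$. Let $T$ be a nonempty set of high points, the *targets*, and let $Q$ be a random nonempty set of high points, the *obstacles*. A band is *free* if it contains no obstacle. Suppose that, for each $Q$, the points $t+\mathbf 1$ with $t\in T$ are covered by $m(Q)$ free bands.

Consider a player who knows $T$ and the distribution of $Q$. A *query* is a weight $\lambda$. Its answer $q(\lambda)$ is the lexicographically smallest minimizer of $\lambda^Tq$ over $Q$. The player *wins* when every $t\in T$ satisfies $\lambda^Tt<\lambda^Tq(\lambda)$ for some query $\lambda$.

**Lemma 5.** *If some ranking method has ratio $\rho$, the player can win with probability at least $1/2$ using a number $\nu$ of queries with $\mathbb E\nu\le(p+2)\rho\,\mathbb E\,m(Q)$.*

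**Proof.** Let $k=|G|$ and choose an integer $K\ge2(p+2)k\rho\,\mathbb E\,m(Q)$. Form an instance with

- one solution at each grid point that is not $\leqq$ any target,
- $k$ further solutions at each point $Me^i$, and
- $K$ further solutions at each obstacle.

Name each solution by its point and a serial number, and break ties lexicographically by these names.

Every target lies in a free band, so no obstacle is $\leqq$ a target. Neither is any point $Me^i$. Hence $T\subset R$. If $v\in R$ and $v_i>0$, then $v-e^i\notin Y$, so $v\leqq t+\mathbf 1$ for some target $t$. The same holds for $v=0$. The free bands therefore cover $R$, and
$$\mathrm{OPT}\le(1+(p+1)k)\,m(Q)\le(p+2)k\,m(Q).$$
By Markov's inequality, the method stops within $K$ steps with probability at least $1/2$. The player simulates it for at most $K$ steps.

Every high point $v$ satisfies $\lambda^Tv>M\min_i\lambda_i$. So in every ranking at least $k$ solutions have smaller value than all targets and obstacles. The first $k$ steps of a ranking are thus independent of $Q$ and explore no target. Its first $K$ steps do not go beyond the point $q(\lambda)$ and are determined by that point.

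The player queries $\lambda$ only when its ranking is asked for step $k+1$. Then $\nu$ is at most the number of steps divided by $k$, which gives the bound on $\mathbb E\nu$. If the method stops, Proposition 1 shows that it has explored every target. The rankings concerned were queried, and the player has won. □

In the two constructions, $M$ is large and $t^0=\lfloor3M/4\rfloor\mathbf 1$. Integer points within $M/5$ of $t^0$ in every coordinate are high. The first construction is a lattice version of the nested interval argument from convex optimization [18].

**Theorem 3.** *For each fixed $p\ge2$, every ranking method has ratio $\Omega(\log M)$.*

**Proof.** Let $n$ be the largest integer with $64^{n+1}\le M/5$. For $j=0,\dots,n$ put $r_j=4^{n-j}$ and $a_j=4^{2n+2-j}$. Let $s_0=2r_0$ and $s_j=s_{j-1}\pm2r_j$, with independent uniform signs. Then $|s_i-s_j|<2r_j/3$ for $i\ge j$, and $r_0<s_j<3r_0$.

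Take $T=\{t^0\}$ and the obstacles
$$q_j^{\pm}=t^0+a_j(\pm1,\ r_j\mp s_j,\ 0,\dots,0),\qquad j=0,\dots,n.$$
For a weight $\lambda=(s,1,\lambda_3,\dots,\lambda_p)$, the smaller of the two values $\lambda^T(q_j^\pm-t^0)$ is
$$F_j(s)=a_j(r_j-|s-s_j|).$$
We have $F_j(s_n)>a_jr_j/3\ge4^{n+2}/3>s_n+1$ for all $j$. So a free band with weight $(s_n,1,0,\dots,0)$ contains $t^0+\mathbf 1$, and we may take $m(Q)=1$.

A query with $\lambda_2=0$ has the fixed answer $q_0^-$ and does not win. Scale any other query so that $\lambda_2=1$. If $|s-s_j|\ge2r_j$, then for all $i>j$,
$$F_i(s)\ge-\frac{a_j}4(|s-s_j|+r_j)\ge-\frac38a_j|s-s_j|>F_j(s).$$
The answer is then determined by $s_0,\dots,s_j$.

We may therefore answer a query by disclosing $s_0,s_1,\dots$ until $|s-s_j|\ge2r_j$ or $j=n$. The two possible values of a new $s_j$ are $4r_j$ apart, so at least one of them ends the disclosure. Given the past, each query discloses at most two new signs in expectation. A winning query has $F_j(s)>0$ for all $j$, and after it all $n$ signs are known. Hence $n/2\le2\,\mathbb E\nu$, and Lemma 5 gives $\rho\ge n/(4(p+2))$. □

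With five objectives, a few useful bands can be hidden among many candidates. We use a point-line configuration of the type introduced by Elekes [19]. We also use the lifting of planar incidences to halfspaces in $\mathbb R^5$ that Erickson [20] applied to halfspace emptiness queries.

**Theorem 4.** *For each fixed $p\ge5$, every ranking method has ratio $\Omega(M^{1/4}/\log^2M)$.*

**Proof.** Let $n$ be the largest integer with $900n^4\le M$. Let $P=\{0,\dots,n-1\}\times\{0,\dots,n^2-1\}$, and let $L$ be the set of lines $\eta=a\xi+b$ with integers $0\le a<n$ and $|b|<n^2$. There are $n^3$ points and fewer than $2n^3$ lines. Each point lies on exactly $n$ lines, and each line contains at most $n$ points.

The targets are the images of the points of $P$ under
$$\varphi(\xi,\eta)=t^0+30\,\big(2n^3\xi,\ 2n^2\eta,\ n^2\xi^2,\ 2n\xi\eta,\ \eta^2-2n^3\xi-2n^2\eta-2n\xi\eta,\ 0,\dots,0\big).$$
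Their coordinates differ from those of $t^0$ by at most $180n^4\le M/5$.

Declare each line of $L$ *clear*, independently, with probability $\theta=(\ln n)/n$. The obstacles are the averages of $\varphi$ over

- all pairs of distinct points of $P$ that do not lie on a common clear line, and
- all noncollinear triples of points of $P$.

These averages are high integer points.

*Free bands.* Let $f=\eta^2+\alpha_1\xi+\alpha_2\eta+\alpha_3\xi^2+\alpha_4\xi\eta+\alpha_0$ be either $(\eta-a\xi-b)^2$ for a clear line, or $(\xi-\xi_0)^2+(\eta-\eta_0)^2$ for a point $(\xi_0,\eta_0)\in P$. Put
$$\lambda=\Big(1+\frac{\alpha_1}{2n^3},\ 1+\frac{\alpha_2}{2n^2},\ \frac{\alpha_3}{n^2},\ 1+\frac{\alpha_4}{2n},\ 1,\ 0,\dots,0\Big).$$
Then $\lambda\geqq0$ and $\lambda^T\mathbf 1\le8$. The affine function $h(v)=\lambda^T(v-t^0)+30\alpha_0$ satisfies $h(\varphi(u))=30f(u)$.

The band $\{v\in G:h(v)<9\}$ contains $\varphi(u)+\mathbf 1$ for every zero $u\in P$ of $f$. The values of $f$ on $P$ are nonnegative integers, and each obstacle comes from at most three points that are not all zeros. So $h\ge10$ on $Q$, and the band is free. Taking one band for each clear line and one for each point on no clear line gives
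$$\mathbb E\,m(Q)\le2n^3\theta+n^3(1-\theta)^n\le n^2(1+2\ln n).\tag{2}$$

*Queries.* To answer a query $\lambda$, scan all pairs and noncollinear triples in order of the $\lambda$-value of their averages, breaking ties lexicographically by these averages. When a pair on a line of $L$ is met, disclose whether the line is clear. Stop at the first pair or triple that defines an obstacle.

A line that is not clear ends the scan. Given the past, a query therefore discloses at most $\theta/(1-\theta)\le2\theta$ new clear lines in expectation.

Let $P_\lambda=\{u\in P:\lambda^T\varphi(u)<\lambda^Tq(\lambda)\}$. Every pair and every noncollinear triple in $P_\lambda$ was scanned without ending the scan. Hence $P_\lambda$ has at most one point or lies on a disclosed clear line.

If the player wins after $\nu$ queries, with $\kappa$ clear lines disclosed, then $n^3\le\nu+n\kappa$. For the strategy of Lemma 5 this gives
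$$n^3/2\le\mathbb E\nu+n\,\mathbb E\kappa\le(1+2\ln n)\,\mathbb E\nu.$$
Together with (2), we obtain
$$\rho\ge\frac n{2(p+2)(1+2\ln n)^2}.\qquad\square$$

## 7. Conclusion

The choice of weights in Phase 2 can change the number of ranked solutions from a constant to an exponential, even for the assignment problem. Among methods that only rank, the best ratio for two objectives is $\Theta(\log M)$. A polylogarithmic ratio is still attainable with three objectives, using randomization, and is impossible with five or more.

We have not determined the exact power of $\log M$ for three objectives, nor whether a polylogarithmic ratio exists for four. The lower bounds use many equivalent solutions and do not apply to methods that inspect the problem in other ways, such as branch and bound. The constants in Algorithm 3 are large, and the algorithms have not been tested numerically. Algorithm 1 needs only a ranking routine and bisection, so it could be compared directly with the strategies of [8].
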